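# Convex Distribution Sets of Cyclic and Acyclic Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed graph determines a set of Gaussian precision matrices, called its distribution set. For an acyclic graph without v-structures, this set is convex and forms a decomposable model. In this paper, we ask when the distribution set is convex if cycles are allowed. For graphs without 2-cycles, we show that convexity holds if and only if there is no v-structure and no directed triangle with a common child. For arbitrary graphs, an extension of this condition is sufficient, and it is also necessary if convexity is required for vector-valued variables of all dimensions. Under this condition, equivalence can be read off the graph, maximum likelihood estimation is a convex problem, and edge weights are obtained exactly from a semidefinite program. In the absence of 2-cycles, these weights minimize all noise variances simultaneously.

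## 1 Introduction

Decomposable models are among the most tractable graphical models. In the Gaussian case, they are the models of directed acyclic graphs (DAGs) without v-structures. Their precision matrices form a convex cone, and the Cholesky factorization turns each member of the cone into a system of structural equations.

Much less is known about directed graphs (DGs) with feedback. Ghassami et al. (2020) introduced the *distribution set* $\Theta(G)$ of a DG $G$ and studied when two such sets coincide, using finite sequences of Givens rotations. They noted that cycles can impose constraints which do not reduce the dimension of $\Theta(G)$. Testing membership in $\Theta(G)$ amounts to solving a quadratic system over the reals, and even for a fixed graph, the likelihood is not concave in the parameters.

We ask which DGs have a convex distribution set. The answer identifies a cyclic counterpart of the decomposable models. Our contributions are as follows.

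- We extend the notion of a perfect DAG to all DGs. For a perfect DG, we show that $\Theta(G)$ consists of all positive definite sums of positive semidefinite blocks on the families of $G$ (Section 3).
- We prove that a DG without 2-cycles has a convex distribution set only if it is perfect. Hence, convexity is characterized by two forbidden configurations (Section 4).
- We characterize inclusion and equivalence for perfect DGs. This also yields equivalent graphs on four vertices whose equivalence cannot be certified by the rotations of Ghassami et al. (Section 3.1).
- We show that a perfect DG can be fitted to global optimality. Without 2-cycles, each of its distributions has a unique parameterization with the least noise at every vertex (Section 5).

### 1.1 Related Work

The acyclic case is classical (Wermuth, 1980; Agler et al., 1988). The closest work to ours is that of Drton and Yu (2010), who studied the same cones of sums of blocks. Their parameterization uses one column for every face of a simplicial complex, whereas a DG provides only one column per vertex. For a chordless cycle, the proof of their Theorem 5.3 shows by explicit computation that the edge columns suffice. Up to closure, this gives the description of $\Theta(G)$ in our Theorem 1 when $G$ is a directed cycle. Drton et al. (2011) showed that a generic distribution of a directed cycle has two parameterizations.

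Améndola et al. (2020) and Johnson and Semnani (2025) gave sufficient conditions for equivalence of cyclic graphs up to closure. Drton et al. (2019) fitted cyclic models by block coordinate descent, which is a local method. We are not aware of an earlier characterization of convexity for cyclic graphs.

Two of our tools have precedents. Extracting a factor by maximizing an entry in a semidefinite program is a known approach to spectral factorization (McLean and Woerdeman, 2002). Graphs without 2-cycles or v-structures are the in-tournaments of Bang-Jensen et al. (1993), and the insertion step in our Lemma 2 is standard for them. Our Lemma 4 resembles the decomposition by Aboulker et al. (2022) of oriented graphs with transitive neighborhoods. We need a version that does not assume transitivity, and we prove it directly.

## 2 Distribution Sets

Let $G$ be a DG on $[p]$ without self-loops, with edge set $E$. We consider the model $X=B^\top X+N$, where $B$ is supported on $E$, $I-B$ is invertible, and $N\sim\mathcal N(0,\Omega)$ with $\Omega=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0$. The precision matrix of $X$ is $\Theta=QQ^\top$, where $Q=(I-B)\Omega^{-1/2}$. The distribution set $\Theta(G)$ is the set of all such matrices.

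The *family* of vertex $j$ is $F_j=\mathit{Pa}(j)\cup\{j\}$, and a *face* is any subset of a family. We write $\mathbb R^F$ for the vectors supported on $F$, and $\mathbb S_+^F$ for the positive semidefinite matrices supported on $F\times F$. Thus, $\Theta\in\Theta(G)$ if and only if $\Theta=QQ^\top$ for an invertible $Q$ with nonzero diagonal and columns $q_j\in\mathbb R^{F_j}$. In that case, $Q_{jj}^2=1/\sigma_j^2$. Define

$$
M(G)=\Big\{\sum_{j}q_jq_j^\top: q_j\in\mathbb R^{F_j}\Big\},\qquad
K(G)=\Big\{\sum_j Z_j: Z_j\in\mathbb S_+^{F_j}\Big\}.
$$

**Proposition 1.** *$M(G)$ is the closure of $\Theta(G)$. The set $K(G)$ is closed and is the convex hull of $M(G)$.*

Hence, the closure of $\Theta(G)$ is convex exactly when $M(G)=K(G)$. This equality has a causal meaning. Conditioning on a new variable $r^\top X+N'$, with $N'$ independent standard Gaussian noise, adds $rr^\top$ to $\Theta$. The equality says that $M(G)$ is preserved by such selection whenever $r$ is supported on a family.

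## 3 Convexity of Perfect Graphs

**Definition 1 (Perfect DG).** A *sink* of a set $S\subseteq[p]$ is a vertex $j\in S$ with $S\subseteq F_j$. A DG is *perfect* if each of its nonempty faces has a sink.

Equivalently, each parent set can be ordered so that every vertex in it is a parent of all the later ones. This can be tested in polynomial time by repeatedly removing a sink. A DAG is perfect if and only if it has no v-structure, that is, no two nonadjacent vertices with a common child.

Directed cycles are perfect. So are the periodic autoregressions $\mathit{Pa}(j)=\{j-1,\dots,j-k\}$ modulo $p$, for every $k<p$. Perfection is preserved by adding a common parent of all vertices, and by adding a new vertex whose parents form a face.

For weights $c_1,\dots,c_p>0$, consider the semidefinite program

$$
\max\ \sum_j c_j\,(Z_j)_{jj}\quad\text{s.t.}\quad Z_j\in\mathbb S_+^{F_j},\quad \sum_jZ_j=\Theta. \tag{1}
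$$

**Theorem 1.** *Let $G$ be a perfect DG, possibly with 2-cycles. Then*

$$\Theta(G)=\{\Theta\in K(G):\Theta\succ0\}.$$

*In particular, $\Theta(G)$ is convex. For every $\Theta$ in this set, (1) has a unique solution, and it has the form $Z_j=q_jq_j^\top$ with $Q$ invertible and $Q_{jj}\neq0$ for all $j$.*

The theorem can be understood through Givens rotations. Suppose we append to $Q$ an extra column $r$ whose support is a face with sink $k$. Rotating $q_k$ and $r$ so as to zero $r_k$ increases $|Q_{kk}|$ and leaves an extra column supported on $\mathit{Pa}(k)$. In a perfect DAG, the extra column vanishes after finitely many such steps. In a cyclic graph, it may circulate forever. Program (1) replaces this infinite process by a maximization.

Since $K(G)$ is a closed convex cone, duality gives all the constraints of the model.

**Corollary 1.** *Let $G$ be perfect and $\Theta\succ0$. Then $\Theta\in\Theta(G)$ if and only if $\mathrm{tr}(W\Theta)\ge0$ for every symmetric $W$ whose principal submatrices on the families are positive semidefinite.*

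### 3.1 Equivalence of Perfect Graphs

**Proposition 2.** *Let $G$ be perfect and let $G'$ be any DG on $[p]$. Then $\Theta(G')\subseteq\Theta(G)$ if and only if every family of $G'$ is a face of $G$. In particular, two perfect DGs have the same distribution set if and only if they have the same maximal families.*

Johnson and Semnani (2025) showed that two DGs are equivalent up to closure if every set has the same number of sinks in both. For perfect DGs, only the existence of a sink matters, and the resulting condition is also necessary.

**Example 1.** Let $G_1$ consist of the cycle $1\to2\to3\to1$ and the edges from $4$ to $1,2,3$. Let $G_2$ have the additional edge $1\to4$. Both graphs are perfect, with maximal families $\{1,2,4\}$, $\{2,3,4\}$, and $\{1,3,4\}$. Hence, $\Theta(G_1)=\Theta(G_2)$.

Theorem 1 of Ghassami et al. (2020) asserts that, in this situation, reductions, reversible acute rotations, and column swaps map the support of $Q$ for $G_2$ into that for $G_1$. The column supports for $G_2$ are three distinct triples and one pair. A reversible acute rotation keeps the triples and replaces the pair by another pair. A reduction requires two equal supports, so it never applies. Therefore, the support always has 11 entries, while that of $G_1$ has 10. The "only if" direction of that theorem thus fails. Our proofs do not use that theorem.

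## 4 Graphical Characterization of Convexity

The following is our main result.

**Theorem 2.** *For a DG $G$ without 2-cycles, the following are equivalent.*

1. *$\Theta(G)$ is convex.*
2. *The closure of $\Theta(G)$ is convex.*
3. *$G$ has no v-structure and no directed triangle whose vertices have a common child.*
4. *$G$ is perfect.*

The difficulty lies in the implication from 2 to 3. Checking the forbidden configurations in isolation does not suffice, because a long feedback loop lets columns of $Q$ elsewhere in the graph compensate for a local deficiency. We first use a dimension count to show that a strongly connected graph satisfying condition 2 is a ring of smaller graphs. We then show that a forbidden triangle forces a certain rank to increase strictly around the ring, which is impossible.

By Theorem 2 and Proposition 2, the graphs without 2-cycles that are equivalent to a perfect $G$ are exactly the perfect ones with the same maximal families.

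**Example 2.** The assumption on 2-cycles is needed. Consider the graph with families $\{1,2\}$, $\{1,2,3\}$, $\{3\}$, which appears in Example 1 of Ghassami et al. (2020). The face $\{1,3\}$ has no sink. Yet $M(G)$ is the whole positive semidefinite cone: take a Cholesky factor with column supports $\{1,2,3\}$, $\{2,3\}$, $\{3\}$, and rotate the first two columns to zero an entry in row 3.

Such exceptions disappear for vector-valued variables. A *block version* of $G$ is obtained by replacing each vertex with a nonempty block carrying a complete DAG, and each edge with all edges from the first block to the second.

**Proposition 3.** *An arbitrary DG is perfect if and only if all its block versions have convex distribution sets.*

## 5 Learning the Parameters from Data

Let $\hat\Sigma$ be the sample covariance matrix. Up to constants, the negative log-likelihood is $\mathrm{tr}(\hat\Sigma\Theta)-\log\det\Theta$.

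**Proposition 4.** *Let $G$ be perfect, and suppose $\hat\Sigma$ is positive definite on every family. Then the likelihood has a unique maximizer in $\Theta(G)$. It equals $\sum_jZ_j$ for any solution of the convex program*

$$\min_{Z_j\in\mathbb S_+^{F_j}}\ \sum_j\mathrm{tr}(\hat\Sigma Z_j)-\log\det\sum_jZ_j.$$

Program (1) then converts the estimate into edge weights and noise variances. A distribution of a cyclic graph may have many parameterizations, and the next result identifies the one that is returned.

**Theorem 3.** *Let $G$ be perfect and without 2-cycles. Every $\Theta\in\Theta(G)$ has a unique parameterization $(B^*,\Omega^*)$ such that every parameterization $(B,\Omega)$ of $\Theta$ on $G$ satisfies $\sigma_j\ge\sigma_j^*$ for all $j$. It is given by the solution of (1) for any positive weights.*

This is a graphical analogue of the minimum-phase factor of a spectral density. For instance, on a directed cycle of length at least three, the common edge weight $b$ with noise variance $\sigma^2$ generates the same distribution as the weight $1/b$ with variance $\sigma^2/b^2$. For $0<|b|<1$, program (1) rejects the second system, which is the unstable one.

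## 6 Conclusion

We characterized convexity of the distribution set for DGs without 2-cycles, and for all DGs when convexity is required for vector-valued variables of all dimensions. The resulting graphs retain a graphical equivalence test, convex estimation, and an exact factorization in the presence of feedback. For scalar variables with 2-cycles, we proved only sufficiency. We do not know whether every convex $M(G)$ equals $M(G')$ for some perfect $G'$.

---

# Supplementary Materials

We repeatedly use the fact that if $\Theta=\sum_jq_jq_j^\top$, then every $q_j$ lies in the range of $\Theta$. In particular,

$$zz^\top\in M(G)\iff \mathrm{supp}(z)\text{ is a face of }G. \tag{2}$$

## A Proof of Proposition 1

Both $M(G)$ and $K(G)$ are closed, because the trace of a sum of positive semidefinite matrices bounds each summand. Among matrices with columns $q_j\in\mathbb R^{F_j}$, the invertible ones with nonzero diagonal are dense. Hence, $M(G)$ is the closure of $\Theta(G)$. Finally, $K(G)$ is convex, contains the cone $M(G)$, and consists of sums of the matrices in (2). ∎

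## B Proof of Theorem 1

Let $\Theta\in K(G)$ be positive definite. The feasible set of (1) is nonempty and compact, so there is an optimal solution $(Z_j)$. Put $q_j=Z_je_j/\sqrt{(Z_j)_{jj}}$ if $(Z_j)_{jj}>0$, and $q_j=0$ otherwise. Then $Z_j-q_jq_j^\top$ is positive semidefinite and its $j$-th row is zero.

Suppose this matrix is nonzero for some $j$. Choose $r\ne0$ with $rr^\top\preceq Z_j-q_jq_j^\top$. The support of $r$ lies in $\mathit{Pa}(j)$, so it has a sink $k\ne j$. Moving $rr^\top$ from $Z_j$ to $Z_k$ preserves feasibility and increases the objective by $c_kr_k^2>0$, a contradiction.

Therefore, $Z_j=q_jq_j^\top$ for all $j$, and $\Theta=QQ^\top$. Since $\Theta\succ0$, the matrix $Q$ is invertible. In particular, no $q_j$ is zero, so $Q_{jj}\ne0$ by construction. Hence, $\Theta\in\Theta(G)$. The reverse inclusion is immediate.

If $(Z_j')$ is also optimal, then so is its average with $(Z_j)$. The blocks of the average have rank one, so $Z_j'=\lambda_jZ_j$ for scalars $\lambda_j$. Then $Q\,\mathrm{diag}(\lambda)Q^\top=QQ^\top$, which gives $\lambda_j=1$ for all $j$. ∎

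## C Proof of Proposition 2

If every family of $G'$ is a face of $G$, then $K(G')\subseteq K(G)$, and Theorem 1 gives the inclusion. Conversely, the inclusion implies $M(G')\subseteq M(G)$, and (2) shows that every family of $G'$ is a face of $G$. ∎

## D Proof of Theorem 2

Conditions 3 and 4 are equivalent, because a tournament is transitive exactly when it has no directed triangle. Theorem 1 gives $4\Rightarrow1$, and $1\Rightarrow2$ is clear. It remains to prove $2\Rightarrow3$. In this section, graphs have no 2-cycles, and we call $G$ *convex* if $M(G)=K(G)$.

**Lemma 1.** *A convex graph has no v-structure.*

*Proof.* $M(G)$ is a polynomial image of a space of dimension $p+|E|$. The dimension of $K(G)$ is $p$ plus the number of two-element faces. The $|E|$ adjacent pairs are faces, so no other pair is a face. ∎

From now on, $G$ has no v-structure. Thus, every face induces a tournament.

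### D.1 Ring Decomposition

A nonempty vertex set $C$ is *strong* if the induced graph $G[C]$ is strongly connected. A strong set $C$ is

- a *module* if all its vertices have the same set $P(C)$ of parents outside $C$;
- *filled* if the real cycle space of the skeleton of $G[C]$ is spanned by the unit circulations around the three-element faces of $G$ contained in $C$.

Singletons are modules, and strong faces are filled.

**Lemma 2.** *Every filled set is contained in a filled module.*

*Proof.* Suppose $C$ is filled but is not a module. Then some $y\notin C$ is a parent of some, but not all, vertices of $C$. It suffices to show that $C\cup\{y\}$ is filled.

Let $u\in C$ be any child of $y$. Take a directed path in $C$ from a non-child of $y$ to $u$, and let $w\to u_1\to\dots\to u_m=u$ be its part starting at the last non-child. The vertices $w$ and $y$ have the common child $u_1$, so they are adjacent, and hence $w\to y$. In particular, $C\cup\{y\}$ is strong.

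Join two neighbors of $y$ in $C$ if they form a face together with $y$. Any two parents of $y$ are joined. Consecutive vertices of the path above are also joined, so every child is connected to a parent. This auxiliary graph is therefore connected. Hence, any cycle through $y$ can be rerouted inside $C$ by adding circulations around three-element faces. ∎

**Lemma 3.** *If $p\ge2$ and $[p]$ is filled, then $G$ is not convex.*

*Proof.* Fix distinct reals $t_1,\dots,t_p$, and let
$$L=\Big\{q:\sum_yq_y=\sum_yt_yq_y=0\Big\}.$$
Every vertex has a parent, so $\dim(L\cap\mathbb R^{F_j})=|F_j|-2$. Hence, the matrices in $M(G)$ with range in $L$ form a set of dimension at most $\sum_j(|F_j|-2)=|E|-p$.

For a three-element face $\{a,b,c\}$, the vector
$$r=(t_b-t_c)e_a+(t_c-t_a)e_b+(t_a-t_b)e_c$$
lies in $L$. The linear map $\Theta\mapsto\big((t_x-t_y)\Theta_{xy}\big)_{x,y}$ sends $rr^\top$ to $r_ar_br_c\neq0$ times the unit circulation around $a,b,c$. These circulations span the cycle space, which has dimension $|E|-p+1$. So the matrices in $K(G)$ with range in $L$ form a convex cone of dimension at least $|E|-p+1$. ∎

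We call $G$ a *ring* if $[p]$ is partitioned into modules $C_0,\dots,C_{n-1}$, with $n\ge2$ and indices modulo $n$, such that the sets $P_i=P(C_i)$ satisfy

$$P_{i+1}\subseteq P_i\cup C_i,\qquad P_{i+1}\cap C_i\ne\emptyset. \tag{3}$$

**Lemma 4.** *Suppose $p\ge2$ and $[p]$ is strong but not filled. Then $G$ is a ring in which every strong face lies in a single $C_i$.*

*Proof.* Suppose two modules $C$ and $C'$ intersect and neither contains the other. Since $C$ is strong, some $y\in C\setminus C'$ has a child in $C'$, and so is a parent of all of $C'$. Likewise, some $y'\in C'\setminus C$ is a parent of all of $C$. This gives a 2-cycle. Hence, the maximal proper modules partition $[p]$. By Lemma 2, every strong face lies in a filled module. This module is proper, so the face lies in one part.

Let $C$ be a part. The set $P(C)$ is a nonempty face, and hence induces a tournament. The terminal strong component of this tournament lies in a part $f(C)\ne C$. Every vertex of $P(C)\setminus f(C)$ has a child in that component, so $P(C)\subseteq P(f(C))\cup f(C)$.

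Take a cycle of the map $f$, labeled so that $f(C_{i+1})=C_i$. It satisfies (3), and the union $U$ of its parts is strong. By (3), $P_{i+1}\setminus U\subseteq P_i\setminus U$ for all $i$, so these sets are all equal. Thus, $U$ is a module strictly containing $C_0$, and $U=[p]$ by maximality. ∎

### D.2 Ranks Around a Ring

Let $G$ be a ring, and put $D_i=P_i\cup C_i$. The family of each vertex of $C_i$ lies in $D_i$. Consider the cyclic list $P_0,D_0,P_1,D_1,\dots$, in which every $P_i$ is contained in both of its neighbors.

By (3), the positions containing a vertex $y\in C_i$ form an arc which starts at $D_i$ and omits $P_i$. The arcs of two vertices can meet in two separate pieces only if they start at different positions and each contains the start of the other. That would give a 2-cycle. We conclude the following.

**Arc property.** *For any $x,y$, possibly equal, the positions containing both are either absent or form a single proper arc, which starts and ends at sets of the form $D_i$.*

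Call a $p\times k$ matrix $V$ with rows $v_y$ *admissible* if, for each $i\ne0$, the vectors $(v_y)_{y\in P_i}$ either are linearly independent or span a space containing $v_u$ for all $u\in C_i$.

In the first case, put $A_i=0$. Otherwise, choose $r_u\in e_u+\mathbb R^{P_i}$ with $r_u^\top V=0$ for each $u\in C_i$, and put $A_i=\sum_{u\in C_i}r_ur_u^\top$. Define $R=\sum_{i\ne0}A_i$. Then $R\in K(G)$ and $RV=0$.

**Lemma 5.** *Let $V$ be admissible and let $A_0$ be a symmetric matrix supported on $D_0\times D_0$. Suppose that $A_0+R=\sum_jq_jq_j^\top$, where $q_j\in\mathbb R^{F_j}$ for all $j$ and $q_j^\top V=0$ for $j\notin C_0$. Put $A_i'=\sum_{j\in C_i}q_jq_j^\top$. Then there are symmetric matrices $Y_i$, supported on $P_i\times P_i$, such that*

$$A_0-Y_0=A_0'-Y_1,\qquad Y_0V=0,\qquad \mathrm{rank}\,Y_1\le\mathrm{rank}\,Y_0.$$

*Proof.* The matrices $A_i'-A_i$ are supported on $D_i\times D_i$ and sum to zero. For $x,y\in P_i$, let $(Y_i)_{xy}$ be the sum of $(A_h'-A_h)_{xy}$ over the sets $D_h$ which precede $P_i$ in the arc of $\{x,y\}$. Set the other entries of $Y_i$ to zero. The sum over a whole arc is zero, so

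$$A_i-Y_i=A_i'-Y_{i+1}\quad\text{for all }i. \tag{4}$$

For $i\ne0$, we have $A_iV=A_i'V=0$. Hence, $Y_1V=Y_2V=\dots=Y_nV$, where $Y_n=Y_0$. For $y\in C_i$, row $y$ of $Y_i$ is zero. Therefore, every row of this common product is zero.

Now fix $i\ne0$. We claim that $\mathrm{rank}\,Y_i\le\mathrm{rank}\,Y_{i+1}$. If $(v_y)_{y\in P_i}$ are independent, then $Y_iV=0$ forces $Y_i=0$. Otherwise, the range of $A_i$ has dimension $|C_i|$ and meets $\mathbb R^{P_i}$ trivially. Ranks of symmetric matrices with independent ranges add, so (4) gives

$$|C_i|+\mathrm{rank}\,Y_i=\mathrm{rank}(A_i'-Y_{i+1})\le|C_i|+\mathrm{rank}\,Y_{i+1}.$$

Applying the claim for $i=1,\dots,n-1$ completes the proof. ∎

**Lemma 6.** *Let $G$ be a convex ring. Let $H$ be a finite sum of matrices $aa^\top$, where $a\in\mathbb R^{C_0}$ and $\mathrm{supp}(a)\cup P_0$ is a face of $G$. Then $H\in M(G[C_0])$. In particular, $G[C_0]$ is convex.*

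*Proof.* Let $k=|P_0|$, and choose $V$ so that any $k$ of its rows are independent. Then $V$ is admissible. Extend each $a$ to the unique $\hat a\in a+\mathbb R^{P_0}$ with $\hat a^\top V=0$, and put $A_0=\sum\hat a\hat a^\top$.

We have $A_0+R\in K(G)=M(G)$. Since $(A_0+R)V=0$, every column in a representation of this matrix satisfies $q_j^\top V=0$, so Lemma 5 applies. The rows of $V$ on $P_0$ are independent, so $Y_0=0$, and hence $Y_1=0$. Thus, $A_0=A_0'$. Restricting to $C_0\times C_0$ gives $H\in M(G[C_0])$.

The last statement follows because the union of $P_0$ with any face of $G[C_0]$ is a face of $G$. ∎

**Lemma 7.** *Let $G$ be a ring. Suppose a three-element set $S\subseteq C_0\cap P_1$ lies in no family $F_j$ with $j\in C_0$. Then $G$ is not convex.*

*Proof.* Suppose $G$ is convex. Put $z=\sum_{s\in S}e_s$, $T=P_0\cap P_1$, and $J=P_0\setminus P_1$. If $J=\emptyset$, then $S\cup P_0\subseteq P_1$ is a face. Lemma 6 then gives $zz^\top\in M(G[C_0])$, contrary to (2). So we may assume $J\ne\emptyset$.

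**Step 1: An admissible matrix.** Define $w_y\in\mathbb R^2$ as follows.

- On $S$, use three unit vectors with sum zero.
- On $O=T\cup(C_0\setminus S)$, put $w_y=0$.
- On all other vertices, including those of $J$, put $w_y=(1,0)$.

Choose generic $g_y\in\mathbb R^{|T|}$, and let $v_y=(g_y,w_y)$.

Suppose $i\ne0$ and $(v_y)_{y\in P_i}$ are dependent. Let $L=\{m\in\mathbb R^{P_i}:\sum_y m_yw_y=0\}$. The map $m\mapsto\sum_y m_yg_y$ on $L$ has maximal rank by genericity, and it is not injective. Hence, $\dim L>|T|$ and the map is onto. So the span of $(v_y)_{y\in P_i}$ contains $\mathbb R^{|T|}\times\{0\}$. Since $w_u\in\{0,(1,0)\}$ for $u\in C_i$, it remains to show that $(1,0)$ lies in the span of $(w_y)_{y\in P_i}$.

If it does not, then $P_i$ consists of vertices of $O$ and at most one vertex of $S$. In particular, $i\ne1$. Also, $|P_i\cap O|=\dim L>|T|$, so $P_i$ contains some $u\in C_0\setminus S$. By (3), there is $y\in P_i\cap C_{i-1}$. Since $y\notin C_0$, we have $y\in T\subseteq P_0$, so $y\to u$. On the other hand, (3) gives $u\in P_{i-1}$, so $u\to y$. This is a 2-cycle. Therefore, $V$ is admissible.

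**Step 2: A supporting hyperplane.** Define the symmetric matrix $\Gamma$ by $\Gamma_{xy}=\langle w_x,w_y\rangle$, except that
$$\Gamma_{xs}=\Gamma_{sx}=1/2\quad\text{for }x\in J,\ s\in S.$$
Put $W_{xy}=\langle g_x,g_y\rangle+\Gamma_{xy}$.

An exceptional pair $\{x,s\}$ lies in $D_0$, but in neither $P_0$ nor $P_1$. By the arc property, it lies in no other $D_i$. Hence, $W$ agrees with $VV^\top$ on $D_i\times D_i$ for $i\ne0$.

For $j\in C_0$, choose distinct $s,s'\in S$ with $F_j\cap S\subseteq\{s,s'\}$. On $F_j$, the matrix $\Gamma$ is the Gram matrix obtained by replacing $w_x$ with the unit vector $w_s+w_{s'}$ for every $x\in J$. Therefore, $W$ is positive semidefinite on every family of $G$.

**Step 3: A matrix of too large rank.** Fix $x\in J$, and consider the $|C_0|+1$ vectors

$$z,\qquad z-e_s-e_x\quad(s\in S),\qquad e_y\quad(y\in C_0\setminus S).$$

Each such vector $h$ satisfies $h^\top\Gamma h=0$. Let $\hat h\in h+\mathbb R^T$ be the unique vector with $\sum_y\hat h_yg_y=0$. The rows of $\Gamma$ on $T$ vanish, so $\hat h^\top W\hat h=0$.

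Each $\hat h$ is supported on a face inside $D_0$. For the first vector, this face is $T\cup S\subseteq P_1$. For the second kind, it is the family of the head of the edge joining the two vertices of $S\setminus\{s\}$. For the third kind, it is $F_y$.

Put $A_0=\sum\hat h\hat h^\top$. Then $A_0+R\in K(G)$ and $\mathrm{tr}(W(A_0+R))=0$. By convexity, $A_0+R=\sum_jq_jq_j^\top$ with $q_j\in\mathbb R^{F_j}$. By Step 2, every $q_j^\top Wq_j$ is nonnegative, and hence zero. For $j\notin C_0$, this means $q_j^\top V=0$. Thus, Lemma 5 applies.

We claim that the vectors $\hat h$ are independent modulo the range of $Y_0$. Suppose their combination with coefficients $\lambda$, $\mu_s$, $\nu_y$, respectively, equals a vector $m$ in that range. Then $m\in\mathbb R^{P_0}$ and $m^\top V=0$. The latter implies $\sum_{y\in J}m_y=0$, so $\sum_s\mu_s=0$. The coordinate $s\in S$ now gives $\lambda-\mu_s=0$, so $\lambda$ and all $\mu_s$ vanish. The coordinates in $C_0\setminus S$ give $\nu_y=0$. This proves the claim. Consequently,

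$$|C_0|+1+\mathrm{rank}\,Y_0=\mathrm{rank}(A_0-Y_0)=\mathrm{rank}(A_0'-Y_1)\le|C_0|+\mathrm{rank}\,Y_1,$$

which contradicts $\mathrm{rank}\,Y_1\le\mathrm{rank}\,Y_0$. ∎

### D.3 Completing the Proof

Let $G$ be convex. By Lemma 1, it has no v-structure. We show by induction on $p$ that no directed triangle is a face. This is clear for $p\le3$. Let $p\ge4$, and suppose the directed triangle $S$ is a face, so that its vertices have a common child.

**Case 1: $G$ is not strongly connected.** Let $C$ be a strong component with no outgoing edges, and let $U=[p]\setminus C$. Then $F_j\subseteq U$ for $j\in U$, and $S$ lies either in $C$ or in $U$.

Suppose $S\subseteq C$. Every $H\in K(G[C])$, padded with zeros, lies in $K(G)=M(G)$. In a representation of $H$, all columns are supported on $C$, so those indexed by $U$ vanish. Hence, $G[C]$ is convex. It contains $S$ and its common child, contrary to the induction hypothesis.

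Suppose $S\subseteq U$. Let $H$ be any finite sum of matrices $aa^\top$, with each $a$ supported on a face of $G$ inside $U$. By convexity, $H+\sum_{j\in C}e_je_j^\top=QQ^\top$ with $q_j\in\mathbb R^{F_j}$. Since $Q_{C,U}=0$, we have
$$Q_{C,C}Q_{C,C}^\top=I,\qquad Q_{U,C}Q_{C,C}^\top=0.$$
Thus, $Q_{U,C}=0$ and $H\in M(G[U])$. It follows that $G[U]$ is convex and, by (2), that $S$ is a face of $G[U]$. This again contradicts the induction hypothesis.

**Case 2: $G$ is strongly connected.** By Lemmas 3 and 4, $G$ is a ring, which we label so that $S\subseteq C_0$. By Lemma 6 and the induction hypothesis, $S$ lies in no $F_j$ with $j\in C_0$. Its common child therefore lies in some $C_i$ with $1\le i\le n-1$, and $S\subseteq P_i$. Repeated use of (3) gives $S\subseteq P_1$. By Lemma 7, $G$ is not convex, a contradiction. ∎

## E Proof of Proposition 3

Let $G$ be perfect. Consider a nonempty subset of the family of a vertex in block $j$ of a block version. If the subset meets block $j$, then its last vertex in that block is a sink. Otherwise, the blocks it meets form a subset of $\mathit{Pa}(j)$, which has a sink $k$, and its last vertex in block $k$ is a sink. Hence, the block version is perfect, and Theorem 1 applies.

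Conversely, let $S$ be a nonempty face of $G$ with no sink. Form $G'$ using blocks of size $p$ on $S$ and of size one elsewhere. Put $z_i=\sum_{s\in S}e_{(s,i)}$ for $i\in[p]$. Then $\Theta=\sum_iz_iz_i^\top$ lies in $K(G')$ and has rank $p$.

The support of every nonzero vector in the range of $\Theta$ meets all blocks of $S$. A family of $G'$ meeting all these blocks belongs to a vertex in a block $j$ with $S\subseteq F_j$. Since $S$ has no sink, $j\notin S$. There are fewer than $p$ such families, so $\Theta\notin M(G')$. By Proposition 1, $\Theta(G')$ is not convex. ∎

## F Proof of Proposition 4

By Theorem 1, the program minimizes the negative log-likelihood over $\Theta(G)$. Let $\varepsilon>0$ be the least eigenvalue of $\hat\Sigma$ on any family. Then $\mathrm{tr}(\hat\Sigma\Theta)\ge\varepsilon\,\mathrm{tr}\,\Theta$ on $K(G)$, so the sublevel sets of the objective in $\Theta(G)$ are compact. A minimizer therefore exists. It is unique by strict convexity in $\Theta$. ∎

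## G Proof of Theorem 3

Call a feasible point of (1) *dominant* if it maximizes $(Z_j)_{jj}$ for all $j$ simultaneously. We first show that a dominant point exists.

Since $G$ has no 2-cycles or v-structures, $K(G)$ spans a space of dimension $p+|E|$. The map $Q\mapsto QQ^\top$ is a proper polynomial map into this space from a space of the same dimension. By Sard's theorem, almost every fiber is finite.

Suppose $\Theta\in\Theta(G)$ has a finite fiber. By Theorem 1, only finitely many points solve (1) as $c$ ranges over $(0,\infty)^p$. The weights for which a given point is optimal form a relatively closed set, and these sets are disjoint by uniqueness. Since $(0,\infty)^p$ is connected, one point is optimal for all $c$. Letting $c\to e_j$ for each $j$ shows that it is dominant.

For arbitrary $\Theta\in\Theta(G)$, choose $H_m\in K(G)$ with $H_m\to0$ such that $\Theta+H_m$ has a finite fiber. This is possible because the cone $K(G)$ has nonempty interior in its span. Let $Z^{(m)}$ be dominant for $\Theta+H_m$. Adding a decomposition of $H_m$ to any feasible point $Z$ for $\Theta$ shows that $(Z_j^{(m)})_{jj}\ge(Z_j)_{jj}$ for all $j$. Hence, any limit point of the bounded sequence $Z^{(m)}$ is dominant for $\Theta$.

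A dominant point solves (1) for all positive weights. By Theorem 1, it is unique and comes from a parameterization $(B^*,\Omega^*)$. Every parameterization of $\Theta$ gives a feasible point with $(Z_j)_{jj}=1/\sigma_j^2$, so $\sigma_j\ge\sigma_j^*$ for all $j$. If equality holds for all $j$, then this point is also optimal, and the parameterization equals $(B^*,\Omega^*)$. ∎
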